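\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diam}{diam}

\title{\LARGE\bf A Short Convergence Proof for Gradient-Free Optimization using Conjugate Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate-direction Direct Search algorithm of Melis, Sanfelice and Marconi is revisited. We give a short proof, under the original assumptions, that it converges to the set of minima from every initial point. The same argument applies to the hybrid controller that implements it, with no well-posedness theory and no invariance principle. We show by examples that the original closed-loop theorem is false as printed, and we prove a corrected version. If short commanded moves produce small excursions, then the position error, the stored cost error and the step sizes tend to zero from almost every initial condition, and they are stable when the initial directions range over a bounded set. Convergence extends to the variables that record distance travelled if the cost is constant on no segment. So does stability, if the initial directions are also uniformly nondegenerate.
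\end{abstract}

\section{Introduction}
This paper concerns the problem of driving a dynamical system to the minima of a function that is known only through sampled values.

The Recursive Smith-Powell (RSP) algorithm \citep{Smith,Powell} builds conjugate directions from line minimizations. \citet{Mayhew} turned it into a hybrid source-seeking controller with a fixed step size, and \citet{Coope} obtained convergence to stationary points with vanishing steps. \citet{MSM}, cited below as MSM (see also \citealp{Thesis}), combined these ideas with a sufficient decrease test whose threshold is flat at zero. They state two central results. Their Theorem~6 says that the algorithm converges to the set of minima. Their Theorem~7 asserts almost global asymptotic stability of its hybrid implementation.

MSM prove the first result through two lemmas, two intermediate theorems on limit points, and an argument that passes to the whole sequence. For the second they start again, and use well-posedness, an existence theorem, a Lyapunov theorem, a theorem on dependence on initial conditions, and a hybrid invariance principle. We know of no shorter treatment.

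Here both convergence statements come from one lemma, which examines a single cluster point. Its proof uses compactness, the mean value theorem and a power series in one variable. Theorem~\ref{T1} below is Theorem~6 of MSM at full strength. Their Theorem~7 cannot be proved as printed: Section~\ref{S5} gives a counterexample to each of its three assertions. Theorem~\ref{T2} is a corrected version for the same controller. It bounds the motion between samples, restricts the initial directions in the stability claim, and excludes accepted steps of size zero in the global claim. For three bookkeeping variables it also assumes that the cost is constant on no segment.

Several ingredients are borrowed. The arguments that sufficient decrease forces the steps to zero, and that rejected steps certify stationarity, are classical \citep{Garcia,Lucidi,Kolda}; see also the survey of \citet{Survey}. The flat threshold, and the observation that iterates can approach a maximum only by stopping at it, are due to MSM. The condition on segments is the hemivariance of \citet[Section~14.1]{OR}. The simplification comes from three observations. One minimizing cluster point is enough. Once the iterate stops, the set of directions stops changing too, so maxima can be excluded along a fixed line. Finally, the closed loop carries a point that performs ordinary line minimizations, to which the same lemma applies.

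\textit{Notation}: $\|\cdot\|$ is the Euclidean norm, $\|x\|_{\cA}$ is the distance from $x$ to $\cA$, and $e_1,e_2$ is the standard basis of $\R^2$. Hybrid solutions are parameterized by time $t$ and jump count $j$, as in \citet{Goebel}. The $j$th jump occurs at time $t_j$, with $t_0=0$, and $w^+$ is the value of $w$ after a jump. Limits along solutions are taken as $t+j\to\infty$.

\section{Problem Formulation}
The goal is to minimize $f:\R^n\to\R$ over the component $x$ of the state of the plant
\begin{equation}\label{plant}
\dot\xi=\varphi(\xi,u),\qquad \xi=(x,\zeta)\in\R^{n+l}.
\end{equation}
The assumptions on $f$ are those of MSM:
\begin{itemize}
\item[(A0)] $f$ is continuously differentiable and bounded below;
\item[(A1)] each critical point is either a global minimum, or an isolated local maximum at which $f$ is analytic;
\item[(A2)] all sublevel sets of $f$ are compact.
\end{itemize}
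Let $f^\star$ be the minimum value and $\cA^\star$ the set of minima. By (A2) and continuity,
\begin{equation}\label{level}
f(y)\to f^\star\quad\Longleftrightarrow\quad\|y\|_{\cA^\star}\to0 .
\end{equation}

\section{The RSP Algorithm and its Convergence}
\subsection{Background}
The parameters satisfy
\begin{equation}\label{par}
\delta_{\det}>0,\quad 0<\lambda_s<1<\lambda_t,\quad 0<\mu<1/\lambda_t,\quad 0<\theta<1\le\gamma .
\end{equation}
The threshold $\rho$ is given by $\rho(0)=0$, by $\rho(s)=s^{1/s}$ for $0<s\le e$, and by $\rho(s)=s+e^{1/e}-e$ for $s>e$. It is strictly increasing, and for every integer $N\ge1$,
\begin{equation}\label{flat}
\rho(s)\le s^N\qquad\text{whenever } 0<s\le 1/N .
\end{equation}

The algorithm keeps an iterate $y$, a basis $d_0,\dots,d_{n-1}$, a step size $\Delta_j>0$ for each $d_j$, and a global step size $\Phi>0$. A \emph{probe} along a direction $d$ with step size $\Delta$ is a point $y+p\Delta d$, where $p=\pm1$. It is \emph{accepted} if
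\begin{equation}\label{test}
f(y+p\Delta d)\le f(y)-\rho(\Delta).
\end{equation}
It then replaces $y$, and $\Delta$ becomes $\min\{\gamma\Delta,\lambda_t\Phi\}$. A \emph{line minimization}, or \emph{search}, probes with $p=1$ until the first rejection. If nothing was accepted, it does the same with $p=-1$.

\subsection{The algorithm}
A \emph{cycle} consists of a search along $d_{n-1}$ followed by a \emph{sweep}, that is, by searches along $d_0,\dots,d_{n-1}$ in turn. If the sweep accepts no probe, $\Phi$ is multiplied by $\mu$. With $d_{\rm new}$ the displacement of $y$ over the sweep, the next basis is
\begin{equation}\label{dir}
\begin{cases}
(d_1,\dots,d_{n-1},d_{\rm new})&\text{if }|\det(d_1,\dots,d_{n-1},d_{\rm new})|\ge\delta_{\det},\\
(d_1,\dots,d_{n-1},d_0)&\text{otherwise.}
\end{cases}
\end{equation}
Further rules shrink a step size after an unsuccessful search, cap the step sizes when $\Phi$ is reduced, and assign one to the new direction. We use only that they maintain
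\begin{equation}\label{band}
a\Phi\le\Delta_j\le b\Phi\qquad(j=0,\dots,n-1)
\end{equation}
for some constants $a,b>0$. MSM impose this with $a=\lambda_s$ and $b=\lambda_t$. Their iterates $x_{kji}$ are the successive values of $y$.

\begin{theorem}\label{T1}
Let (A0)--(A2) and \eqref{par} hold. From every initial point, every search of the algorithm terminates, and the whole sequence of iterates satisfies $\|y\|_{\cA^\star}\to0$.
\end{theorem}

The proof is in the Appendix and can be read now.

\section{Hybrid Controller}\label{S4}
\subsection{State of the controller}
Besides $d_j$, $\Delta_j\ge0$ and $\Phi\ge0$, the controller of MSM stores:
\begin{itemize}
\item a timer $\tau$ and a reference cost $z$;
\item the active direction $v$ and the active step size $\Delta\ge0$;
\item the position $k\in\{0,\dots,n\}$ of the current search within its cycle;
\item a mode $(p,m,q)\in\{-1,1\}\times\{0,1\}\times\{0,1,2\}$;
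\item three \emph{odometers}: $\lambda\in\R$ for the progress along $v$, and $\alpha\in\R^n$ and $\bar\alpha\ge0$ for the displacement and path length in the current cycle.
\end{itemize}
We work where the formulas of MSM are defined. Thus $n\ge2$, and the mode is $(1,0,0)$, $(\pm1,0,1)$, $(-1,1,1)$, or has $q=2$. These modes are closed under jumps. From the other four, the jump map is undefined either at once or after one jump. Initial values are otherwise arbitrary. In particular, neither \eqref{band} nor $z=f(x)$ is assumed.

\subsection{Controller structure}
Between jumps, $\dot\tau=1$ and the other controller variables are constant. When $\tau\ge\tau^\star$, the controller measures $f(x)$, resets $\tau$ to zero and applies the jump map recalled in the Appendix. The input $u=K$ moves $x$ by $p\Delta v$ over each full period $\tau^\star$. The closed loop with \eqref{plant} is denoted by $\cH_{cl}$.

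MSM do not specify the path between samples. We assume the following.
\begin{itemize}
\item[(A3)] The flow under $K$ exists up to the next jump, and $\|x(t,j)-x(t_j,j)\|\le\kappa(\Delta\|v\|)$ for a fixed continuous increasing function $\kappa$ with $\kappa(0)=0$.
\end{itemize}
The point mass $\dot x=u$ with $K=p\Delta v/\tau^\star$ satisfies (A3) with $\kappa(s)=s$.

\section{Stability Analysis}\label{S5}
Put $\sigma:=\max\{\lambda_t\Phi,\Delta_0,\dots,\Delta_{n-1}\}$. We measure the error, the step sizes and the odometers by
\[
E:=\|x\|_{\cA^\star}+|z-f^\star|,\qquad S:=\sigma+\Delta,\qquad M:=|\lambda|+\|\alpha\|+\bar\alpha .
\]
With the timer left free, the target set of MSM is $\cA=\{E=S=M=0\}$, and the distance to it is comparable to $E+S+M$. They also consider a larger set $\cA_e$, which satisfies $\{S=M=0\}\subset\cA_e\subset\{M=0\}$. Their Theorem~7 asserts that $\cA$ is stable, that $\cA$ is almost globally attractive, and that $\cA_e$ is globally attractive. Parts (a)--(c) below correspond to these assertions.

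\begin{theorem}\label{T2}
Let (A0)--(A3) and \eqref{par} hold, and let $\tau^\star>0$. On the state space of Section~\ref{S4}, all maximal solutions of $\cH_{cl}$ are complete, and the following hold.
\begin{itemize}
\item[(a)] For all $\varepsilon,R>0$ there is $\delta>0$ such that every solution starting with $E+S+M\le\delta$ and $\|v\|,\|d_0\|,\dots,\|d_{n-1}\|\le R$ satisfies $E+S\le\varepsilon$ at all times.
\item[(b)] $E+S\to0$ along every solution starting with $\Phi,\Delta,\Delta_0,\dots,\Delta_{n-1}>0$ and $\det(d_0,\dots,d_{n-1})\ne0$, hence from almost every initial condition.
\item[(c)] $S\to0$ along every solution that accepts no probe with $\Delta=0$.
\end{itemize}
Suppose also that $f$ is constant on no segment of positive length. Then $S$ can be replaced by $S+M$ in all three conclusions, provided in (a) that $\|v\|$ and $|\det(d_0,\dots,d_{n-1})|$ are initially at least $1/R$.
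\end{theorem}

The proof is in the Appendix. The condition on segments holds for every strictly convex $f$ and, by (A2), for every analytic $f$.

The next examples show why the original statement has to be changed. They use the point mass in $\R^2$ and any parameters satisfying \eqref{par}. Unless stated otherwise, $f(x)=\|x\|^2$ and the initial state has $\tau=0$, mode $(1,0,0)$, $k=1$, $v=d_0=e_1$, $d_1=e_2$, $\Delta=\Delta_0=\Delta_1=\Phi$, $z=f(x)$ and $M=0$.

\begin{example}[The bound $R$ is needed]
Take $x=0$, $\Phi=\delta$ and $v=d_0=e_1/\delta$. The initial distance to $\cA$ is $O(\delta)$, but the first flow ends at $x=e_1$. Hence $\cA$ is not stable. The proof in MSM invokes compactness of $\cA$, which fails because the directions are free in $\cA$.
\end{example}

\begin{example}[The odometers can be unstable]
The function
\[
f(x)=\max\{|x_1|-1,0\}^2+e^{-x_1}x_2^2
\]
satisfies (A0)--(A2), and its critical set is $\cA^\star=[-1,1]\times\{0\}$. Take $x=(0,\delta)$ and $\lambda_t\Phi=\delta^2/e$, with $0<\delta\le1$. A step $s\le\lambda_t\Phi$ along $e_1$ within $0\le x_1\le1$ lowers $f$ by more than $s\delta^2/e\ge s^2\ge\rho(s)$. All these probes are accepted, so $\lambda$ exceeds $1-1/e$, although the initial distance to $\cA$ is $O(\delta)$. Thus $\cA$ can be unstable even for orthonormal initial directions.
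\end{example}

\begin{example}[(A3) cannot be dropped]
Add $\sin(2\pi\tau/\tau^\star)e_1$ to $K$. The displacement over a period is still $p\Delta v$, while over the first half of a period it is $p\Delta v/2+(\tau^\star/\pi)e_1$. These cannot both tend to zero, so $x$ converges from no initial condition.
\end{example}

\begin{example}[Steps of size zero must be excluded]
Take $\Phi=0$ and $\lambda=1$. The acceptance test holds with equality, so a solution may accept at every jump. Then $\lambda=1$ forever, and $\cA_e$ is not globally attractive.
\end{example}

\begin{remark}
Example~2 concerns stability. We do not know whether the condition on segments is needed for $M\to0$ in part (b). Without it, $M$ still vanishes whenever a new cycle starts, so in part (b) the states at those instants converge to $\cA$ itself.
\end{remark}

\section{Conclusion}
One elementary lemma yields the convergence theorem of MSM under its original assumptions. Under a bound on the motion between samples, it also yields almost global convergence of the plant to the minima. Stability, in the corrected form of Theorem~\ref{T2}, follows from the monotonicity of the stored cost and a bound on the directions. The results of MSM on measurement noise are not addressed here.

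\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

\subsection{Proof of Theorem \ref{T1}}
In the following lemma, the step sizes are arbitrary positive numbers, and equality in \eqref{test} may count as either acceptance or rejection.

\begin{lemma}\label{L}
Let (A0)--(A2) hold. Consider an infinite sequence of cycles in which
\begin{itemize}
\item[(i)] the step sizes tend to zero;
\item[(ii)] the bases lie in a compact set of invertible matrices, and a cycle that accepts no probe only permutes the basis;
\item[(iii)] along some subsequence, the distance travelled by $y$ in a sweep tends to zero.
\end{itemize}
Then $f(y)\to f^\star$.
\end{lemma}

\begin{proof}
If a search along $d$ ends at $y$, then for each sign $p=\pm1$ one of its step sizes $s$ satisfies
\begin{equation}\label{two}
f(y+psd)\ge f(y)-\rho(s).
\end{equation}
Indeed, on each side of $y$ lies either a probe rejected from $y$ or the preceding iterate.

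Since $f(y)$ never increases, the iterates are bounded. Refine the subsequence in (iii) so that the bases converge to a basis $(\bar d_j)$ and all iterates of the sweep converge to one point $\bar x$. Dividing \eqref{two} by $s$ and using the mean value theorem and \eqref{flat}, we get $\pm\nabla f(\bar x)^T\bar d_j\ge0$ for every $j$. So $\bar x$ is critical, and by monotonicity the whole sequence $f(y)$ decreases to $f(\bar x)$. By (A1), it remains to exclude that $\bar x$ is an isolated local maximum at which $f$ is analytic.

In that case, some iterate near $\bar x$ already has $f(y)\le f(\bar x)$. No later probe is accepted, so $y=\bar x$ from then on. By (ii), a fixed direction $d\ne0$ is then probed in every cycle. Hence $h(s):=f(\bar x)-f(\bar x+sd)$ satisfies $0\le h(s)\le\rho(s)$ along a sequence $s\downarrow0$. By \eqref{flat}, the Taylor series of $h$ at $0$ has no first nonzero term. Since $h$ is analytic, it vanishes near $0$, so the maximum is not isolated. This is a contradiction.
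\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that $\Phi$ is reduced only finitely often. By \eqref{band}, each acceptance lowers $f$ by at least a fixed positive amount, so there are finitely many acceptances. Then all searches terminate and every late cycle reduces $\Phi$, a contradiction. Hence infinitely many sweeps accept no probe, and $\Phi\to0$. This gives termination, (i) and (iii).

Each $d_{\rm new}$ is a difference of two points of the initial sublevel set, so the directions are bounded. By \eqref{dir}, $|\det(d_0,\dots,d_{n-1})|$ never falls below the smaller of its initial value and $\delta_{\det}$, and $d_{\rm new}=0$ produces a permutation. This gives (ii). Lemma~\ref{L} and \eqref{level} finish the proof.
\end{proof}

\subsection{The jump map}
Let $i:=(k-1)\bmod n$, and call $(1,0,0)$ and $(\pm1,0,1)$ the \emph{probing modes}. The maps $g_1,\dots,g_5$ of MSM act as follows. Variables not mentioned are unchanged, and either outcome is allowed where conditions overlap.
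\begin{itemize}
\item \emph{Accept} ($g_1,g_4$), in a probing mode with $f(x)\le z-\rho(\Delta)$. Here $z^+=f(x)$, $q^+=1$, $\lambda^+=\lambda+p\Delta_i$, and
\[
\Delta_i^+=\min\{\gamma\Delta_i,\lambda_t\Phi\},\qquad
\Delta^+=\begin{cases}\gamma\Delta_i&\text{if }\gamma\Delta\le\lambda_t\Phi,\\ \lambda_t\Phi&\text{if }\gamma\Delta\ge\lambda_t\Phi.\end{cases}
\]
\item \emph{Reject} ($g_2$), in a probing mode with $f(x)\ge z-\rho(\Delta)$. Here $(p,m,q)^+=(-p,1,q+1)$.
\item \emph{Turn} ($g_3$), in mode $(-1,1,1)$. Here $z^+=f(x)$, $m^+=0$ and $\lambda^+=0$.
\item \emph{Advance} ($g_5$), when $q=2$. Here $z^+=f(x)$, $(p,m,q)^+=(1,0,0)$, $\lambda^+=0$ and $k^+=(k+1)\bmod(n+1)$.

If $k<n$, then $v^+=d_k$, $\Delta^+=\Delta_k$, $\alpha^+=\alpha+\lambda v$ and $\bar\alpha^+=\bar\alpha+\|\lambda v\|$. Also, $\Delta_i^+=\max\{\theta\Delta_i,\lambda_s\Phi\}$ if $|\lambda|\le\Delta_i/2$, and $\Delta_i^+=\Delta_i$ if $|\lambda|\ge\Delta_i/2$.\footnote{For $k=0$, one test in MSM has $\theta\Delta_{n-2}$, which we read as a misprint for $\theta\Delta_{n-1}$.}

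If $k=n$, then $\Phi^+=\mu\Phi$ when $\bar\alpha+\|\lambda v\|\le\min_j\Delta_j/2$. The basis is updated by \eqref{dir} with $d_{\rm new}=\alpha+\lambda v$, except that the determinant is signed and equality allows either outcome. Then $v^+=d_{n-1}^+$, $\Delta^+=\lambda_t\Phi^+$, $\alpha^+=0$ and $\bar\alpha^+=0$. Each $\Delta_j^+$ is one of $\Delta_0,\dots,\Delta_{n-1}$, $\lambda_s\Phi$, $\mu\lambda_t\Phi$, or, if $\Delta_{n-1}\ge\mu\lambda_t\Phi$, possibly $\theta\Delta_{n-1}$. Which one is selected does not matter below.
\end{itemize}

\subsection{Proof of Theorem \ref{T2}}
A jump is available in every admitted mode, and flows exist by (A3). So maximal solutions are complete.

\medskip\noindent\textit{The iterate.}
Let $y$ be the position $x$ at the latest jump that was not a rejection. Rejections are never consecutive, so $y$ is defined by the second jump. A jump that is not a rejection sets $z=f(y)$ and enters a probing mode, and the next flow leads to the probe $y+p\Delta v$. If this is accepted, it becomes $y$. If it is rejected, $p$ changes sign, the next flow returns to $y$, and a turn or an advance follows. Therefore
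\begin{equation}\label{anchor}
z=f(y)\ \text{ is nonincreasing},\qquad \|x-y\|\le2\kappa(\Delta\|v\|),
\end{equation}
and between consecutive advances $y$ performs one search along $v$.

\medskip\noindent\textit{Proof of (c).}
Along every solution, the jump map shows that $\sigma$ is nonincreasing and that each value assigned to $\Delta$ is at most $\gamma\sigma$. Moreover, each new step size is an old one, or $\gamma$ times an old one, or at least $\min\{\lambda_s,\theta\mu\lambda_t\}\Phi$.

Suppose that $\Phi>0$ is reduced only finitely often. Then the nonzero step sizes are bounded away from zero, so by \eqref{anchor} there are finitely many acceptances. Every late cycle then has $\lambda=\bar\alpha=0$ and reduces $\Phi$, a contradiction. If instead $\Phi=0$, an acceptance sets $\Delta=0$, so the next probe is rejected and the search ends. In both cases there are infinitely many cycles and $\Phi\to0$.

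Let $\sigma_c$ and $\Phi_c$ be the values at the start of cycle $c$. The searches $k=0,\dots,n-1$ use each index $i$ once. A search with an acceptance leaves $\Delta_i\le\lambda_t\Phi_c$. A search without one has $\lambda=0$ and leaves $\Delta_i\le\max\{\theta\sigma_c,\lambda_s\Phi_c\}$. Hence $\sigma_{c+1}\le\max\{\theta\sigma_c,\lambda_t\Phi_c\}$, and $\sigma\to0$. Since $\Delta$ is reassigned at each advance, $S\to0$.

\medskip\noindent\textit{A bound on the directions.}
Consider any solution and an instant at which $\sigma+M\le\eta\le1/(2n+2)$. From that instant on, let $\ell$ bound the distance between any two points accepted in the same search. Choose $B\ge2+2(n+1)\ell$ that also bounds the current $\|v\|$ and $\|d_j\|$.

The acceptances of a search are consecutive and have the same sign $p$. The first one counted leaves $|\lambda|\le\eta$. At each later one $\Delta_i\le\Delta$, so the change in $\lambda v$ is no longer than the actual move. Thus $\|\lambda v\|\le\ell+\eta\|v\|$. A cycle has $n+1$ searches, so as long as $B$ bounds the directions,
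\begin{equation}\label{odo}
\|\lambda v\|,\ \|\alpha\|,\ \bar\alpha,\ \|\alpha+\lambda v\|\ \le\ \eta+(n+1)(\ell+\eta B)\ \le\ B .
\end{equation}
The only new directions are the vectors $\alpha+\lambda v$. By induction, $B$ bounds the directions forever.

Under the hypothesis of (c), this applies at the start of a late cycle, where $M=0$, with $\ell$ the diameter of a sublevel set containing the iterates. So those solutions have bounded directions.

\medskip\noindent\textit{Proof of (b).}
The step sizes stay positive, so (c) applies and gives (i) of Lemma~\ref{L}. The directions are bounded, and (ii) follows from the basis update as in Theorem~\ref{T1}. In the sweep of a full cycle, each search starts with $\Delta=\Delta_i$, and acceptance preserves this equality. There $\lambda v$ is the actual displacement of $y$ in the search. Hence the sweep travels at most $\sigma/2$ in each of the infinitely many cycles that reduce $\Phi$, which gives (iii). By Lemma~\ref{L}, $f(y)\to f^\star$, and \eqref{level} and \eqref{anchor} give $E\to0$.

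\medskip\noindent\textit{Proof of (a).}
At all times $\sigma\le\delta$ and $\Delta\le\gamma\delta$. At most two flows precede the first value of $y$. During them $z$ is unchanged and $\|x\|_{\cA^\star}\le\delta+2\kappa(\delta R)$. By \eqref{level} and \eqref{anchor}, $f(y)-f^\star$ and $\|y\|_{\cA^\star}$ therefore tend to zero with $\delta$, uniformly over times and solutions. For small $\delta$, all iterates lie in $L:=\{f\le f^\star+1\}$. The bound on the directions, with $\eta=\delta$ and $\ell=\diam L$, gives a constant $B$ independent of $\delta$. So $\|x-y\|\le2\kappa(\gamma\delta B)$, and $E+S$ tends to zero uniformly with $\delta$.

\medskip\noindent\textit{The odometers.}
Let $f$ be constant on no segment. Consider a sequence of searches in a compact set, such that the gaps between consecutive accepted points, and the oscillation of $f$ over the accepted points, tend to zero. Then the distance between the first and last accepted points tends to zero. Otherwise the segments joining them would have a subsequence converging to a segment of positive length, on which $f$ would be constant by continuity.

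This applies to the late searches in (b) and (c), since $f(y)$ converges and $\Delta\|v\|\to0$. It also applies to all searches in (a) as $\delta\to0$. So \eqref{odo} holds with $B$ fixed and with $\eta$ and $\ell$ arbitrarily small. This controls $\alpha$, $\bar\alpha$ and $\lambda v$.

It remains to control $\lambda$. By Hadamard's inequality, $\|d_j\|\ge|\det(d_0,\dots,d_{n-1})|/B^{n-1}$. This bounds $\|v\|$ away from zero in (a), where the initial $v$ is covered by hypothesis. It does the same in (b) and (c) once some $d_{\rm new}$ has been adopted. If none is ever adopted, $v$ takes finitely many values, and a late search with $v=0$ accepts nothing and has $\lambda=0$. In every case, $\lambda$ is small when $\lambda v$ is. \qed

\end{document}
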